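\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Dev}{\mathrm{Dev}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Private Estimation of Every Additive Property\\ of One or Several Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a constant factor, the min-max error of differentially private estimation for every bounded additive property of $m$ discrete distributions. The error is the value of a convex program, and it is attained by a sum of table look-ups plus Laplace or truncated Laplace noise. The constant depends only on $m$. It does not depend on the property, the alphabet size, the sample size, the confidence level or the privacy parameters, and no smoothness or symmetry is assumed. This replaces the general upper bound of Hao and Orlitsky, which concerns one distribution and loses a power of the sample size, by a bound that is tight for each property. We also obtain: 1) the sample complexity of Lipschitz properties of $m$ distributions, jointly in alphabet size, accuracy, confidence and privacy; 2) the same for power sums; 3) an equivalence between approximate and pure privacy for every additive property.
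\end{abstract}

\section{Introduction}

Write $\Delta_k$ for the probability simplex on $[k]=\{1,\dots,k\}$, where $k\ge2$. We observe $n$ independent samples from each of $m$ unknown distributions in $\Delta_k$. Let $p_{il}$ be the probability of symbol $i$ under distribution $l$, let $p_i=(p_{i1},\dots,p_{im})$, and denote the whole array by $p\in\Delta_k^m$. The vector $N_i\in\{0,\dots,n\}^m$ holds the counts of symbol $i$. A property $f$ is \emph{additive} if
\[
f(p)=\sum_{i\in[k]}f_i(p_i)
\]
for bounded functions $f_i:[0,1]^m\to\RR$. When $k=2$, the vector $p_1$ determines $p_2$, and we always write $f$ with $f_2\equiv0$. Examples with $m=1$ are entropy, power sums and the $\ell_1$ distance to a known distribution. Examples with $m=2$ are the $\ell_1$, squared Hellinger and Jensen--Shannon divergences.

A randomized estimator $T$ is \emph{$(\alpha,\eta)$-private} if
$\Pr(T(X)\in A)\le e^\alpha\Pr(T(X')\in A)+\eta$
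for all measurable $A$ and all data sets $X,X'$ that differ in one of the $mn$ samples. The case $\eta=0$ is pure differential privacy~\cite{DMNS}. The usual way to estimate a property privately is to add noise to a statistic of low sensitivity. We show that, with the right statistic, this is optimal for every additive property.

\subsection{Problem formulation and prior results}

\paragraph{Private property estimation}
Throughout, $0<\delta\le1/3$, $\alpha>0$ and $0\le\eta<1/2$. An estimator is \emph{$(\eps,\delta)$-accurate} if $\Pr_p(|T-f(p)|>\eps)\le\delta$ for all $p\in\Delta_k^m$. The \emph{min-max error} $\Err_f(n,\delta,\alpha,\eta)$ is the infimum of those $\eps$ for which an $(\alpha,\eta)$-private, $(\eps,\delta)$-accurate estimator exists. The \emph{sample complexity} $C_f(\eps,\delta,\alpha,\eta)$ is the least $n$ for which one exists. We use the abbreviations
\[
t=\log\frac1\delta,\qquad \ell=\log\Big(1+\frac{e^\alpha-1}{\eta}\Big),\qquad
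\alpha_*=\alpha\max\Big\{1,\frac t\ell\Big\},\qquad \bar\alpha=\min\{\alpha_*,1\}.
\]
Thus $t>1$, and under pure privacy $\ell=\infty$ and $\alpha_*=\alpha$. The $\ell_1$ norm of a vector or array is written $|\cdot|$. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $m$. In statements about power sums they may also depend on the order.

\paragraph{The unified bound of Hao and Orlitsky}
For $m=1$, the main theorem of~\cite{HO} (Theorem~5 there) analyzes a piecewise-polynomial estimator. Its bias and tail bounds, together with the sensitivity bound in its proof, give an $(\alpha,0)$-private error of order
\begin{equation}\label{eq:HO}
\frac1{n^3}+\frac1n\sum_{i}D^*_{f_i}(n,p_i)+n^{\lambda}\max_iS^*_{f_i}(n)\Big(\sqrt{\frac tn}+\frac t{\alpha n}\Big).
\end{equation}
Here $\lambda>0$ is fixed, $D^*/n$ is a local polynomial approximation error, and $S^*$ is the worst-case $D^*$ plus a Lipschitz-type constant. The bound is nearly tight for several important properties when $\log k\asymp\log n$. In general it is not tight, even apart from the factor $n^\lambda$. For $f(p)=|p_1-1/2|$, the quantity $S^*$ is of order $\sqrt{n/\log n}$, so \eqref{eq:HO} does not tend to zero. Properties of several distributions are left open in~\cite{HO}.

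\paragraph{Other results}
Non-private rates are known for entropy and power sums~\cite{JVHW,WY}, for the $\ell_1$ distance~\cite{JHW}, and for symmetric properties with a prescribed singularity at zero~\cite{FS}. For Lipschitz properties of a fixed number of distributions, Hao and Li~\cite{HL} obtained the non-private sample bound $O(k/(\eps^3\sqrt{\log k}))$. Acharya, Kamath, Sun and Zhang~\cite{AKSZ} proved almost tight private bounds for entropy, support size and support coverage. Suresh~\cite{Su} estimates symmetric properties from a private anonymized histogram.

\subsection{Existing methods}

\paragraph{Approximation}
The estimators of~\cite{HO,JHW,JVHW,WY} approximate $f_i$ by polynomials and estimate those without bias. Optimality is then checked against a lower bound built for the particular property.

\paragraph{Duality}
Valiant and Valiant~\cite{VV} observed that, for symmetric additive properties, the searches for a linear estimator and for a lower bound are essentially dual linear programs. Juditsky and Nemirovski~\cite{JN} obtain near-optimal confidence intervals for linear functionals by optimizing exponential moments. Polyanskiy and Wu~\cite{PW} dualize Le Cam's method, including for separable functionals of independent observations, and evaluate the resulting programs by complex analysis. These non-private works are the closest to ours in method, and we borrow all three ideas.

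\paragraph{Private testing}
Acharya, Sun and Zhang~\cite{ASZ} prove private lower bounds from couplings with small Hamming distance. Optimal private tests and e-values for simple hypotheses are studied in~\cite{CKMSU,JGBFR}. McMillan, Smith and Ullman~\cite{MSU} turn such tests into near-optimal estimators when a pair of distributions captures the difficulty of the problem. For additive properties on large alphabets, a pair does not suffice.

\section{New methodology}

We assign to each symbol a table $g_i$ and release $\sum_ig_i(N_i)$ plus a constant and noise. The tables have small increments, which gives privacy. Subject to this, they minimize an exponential moment of the error.

\paragraph{High-level idea}
The dual of the problem for one table ranges over random quadruples $(x,N,N',x')$. The count $N$ should look as if it came from the probability $x$, the count $N'$ as if it came from $x'$, and the two counts should be close. Drawing one quadruple per symbol produces two \emph{coupled} arrays $p,p'$. If an accurate private estimator exists, then $f(p)$ and $f(p')$ must be close with constant probability.

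To conclude that the dual value is small, we need them to be close in expectation. The usual argument asks that $f(p)$ and $f(p')$ each concentrate, which can fail for a general property. We need only their difference to concentrate. The key step is that the mere existence of an accurate private estimator forces enough joint regularity on $f_1,\dots,f_k$ for this to hold.

\section{Implications and new results}

Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. It identifies $\Err_f$, for every additive $f$, with the value of a convex program. We first give three results that can be stated without the program.

\subsection*{Implication 1: Lipschitz properties of several distributions}

Call $f$ \emph{Lipschitz} if $|f_i(x)-f_i(y)|\le|x-y|$ for all $i,x,y$.

\begin{theorem}\label{thm:lip}
There is $\eps_0>0$, depending only on $m$, such that for all $k\ge2$ and $0<\eps\le\eps_0$,
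\[
\sup_{f\ \mathrm{Lipschitz}}C_f(\eps,\delta,\alpha,\eta)\asymp
\frac{k}{\eps^2\log\big(1+\frac kt\min\{1,\bar\alpha/\eps\}\big)}.
\]
This order is attained by the distance to uniformity and, for $m\ge2$, by the $\ell_1$ distance between two of the unknown distributions.
\end{theorem}

At constant confidence and $\alpha\ge\eps$, this is $k/(\eps^2\log k)$. It extends the rate of~\cite{HO} to several distributions, and it improves the bound of~\cite{HL} by a factor $\sqrt{\log k}/\eps$ while adding privacy. As the confidence or privacy requirement tightens, the logarithmic saving shrinks, and the formula eventually becomes $t/\eps^2+t/(\bar\alpha\eps)$.

\subsection*{Implication 2: Private high-confidence estimation of power sums}

\begin{theorem}\label{thm:pow}
Let $m=1$, $a\in(0,1)$ and $f(p)=\sum_ip_i^a$. For all $k\ge2$ and $0<\eps\le\eps_0(a)$,
\[
C_f(\eps,\delta,\alpha,\eta)\asymp\frac{(k/\eps)^{1/a}}{\log(1+\bar\alpha k/t)}+\frac{t\,k^{2-2a}}{\eps^2}.
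\]
\end{theorem}

Take $\delta=1/3$, $\eta=0$ and $\alpha\le1/k$. The first term is then of order $k^{1/a-1}/(\alpha\eps^{1/a})$. Bound \eqref{eq:HO} needs at least order $(\alpha\eps)^{-1/a}$ samples, which exceeds this term by the polynomial factor $(\alpha k)^{1-1/a}$.

\subsection*{Implication 3: Approximate privacy and mean squared error}

\begin{theorem}\label{thm:equiv}
For every additive property,
$\Err_f(n,\delta,\alpha,\eta)\asymp\Err_f(n,\delta,\alpha_*,0)$.
Moreover, the min-max mean squared error over all $(\alpha,\eta)$-private estimators is of order $\Err_f(n,1/3,\alpha,\eta)^2$, and a sum of table look-ups plus independent noise attains this order.
\end{theorem}

In particular, $\eta\le\alpha\delta$ gives $\alpha_*=\alpha$. In that range approximate privacy gains at most a constant factor for any additive property.

\paragraph{Outline}
Section~\ref{sec:single} treats one symbol. Section~\ref{sec:main} combines the symbols and states the main theorem. Section~\ref{sec:concl} lists open questions. All proofs are in the appendices.

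\section{Estimating a function of one symbol's probabilities}\label{sec:single}

\subsection{Problem formulation}

For $x\in[0,1]^m$, let $P_x$ be the law of a vector $N\in\{0,\dots,n\}^m$ with independent coordinates
\[
N_l\sim\min\{\Poi(nx_l),n\}\ \text{ if }x_l\le\tfrac14,\qquad N_l\sim\Bin(n,x_l)\ \text{ if }x_l>\tfrac14 .
\]
The Poisson part decouples the rare symbols. The binomial part retains the smaller variance of a count whose probability is close to one.

Fix a scale $b>0$. A table $g:\{0,\dots,n\}^m\to\RR$ is \emph{admissible} if $|g(j)-g(j')|\le\alpha_*b|j-j'|$ for all $j,j'$. For bounded $\phi:[0,1]^m\to\RR$, define the \emph{exponential deviation}
\[
\Dev_\phi(g,b)=\max_{\pm}\ \sup_{x\in[0,1]^m}\Big\{b\log\EE_{N\sim P_x}e^{\pm(g(N)-\phi(x))/b}-bt|x|\Big\},
\]
and let $\Dev_\phi(b)$ be its minimum over admissible tables. Taking $x=0$ shows that both are nonnegative. The allowance $bt|x|$ adds up to only $mbt$ over all symbols.

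\subsection{The best table and its characterization}

A \emph{plan} $\nu$ is a finitely supported law of $(x,N,N',x')$, where $x,x'\in[0,1]^m$ and $N,N'\in\{0,\dots,n\}^m$. With $\mathcal L$ denoting conditional law, put
$I=\EE\,\KL(\mathcal L(N|x)\|P_x)$ and $I'=\EE\,\KL(\mathcal L(N'|x')\|P_{x'})$. Define
\[
\gain_\phi(\nu)=\EE[\phi(x')-\phi(x)],\qquad
\cost(\nu)=I+I'+\alpha_*\EE|N-N'|+t\,\EE(|x|+|x'|).
\]

\begin{theorem}\label{thm:dual}
For every bounded $\phi$ and every $b>0$,
\[
2\,\Dev_\phi(b)=\sup_\nu\{\gain_\phi(\nu)-b\,\cost(\nu)\}.
\]
\end{theorem}

\section{A unified optimal approach to property estimation}\label{sec:main}

\paragraph{The noise}
Suppose that a statistic changes by at most $\Delta$ when one sample is replaced. If $\ell\ge t$, let $\xi_\Delta$ be Laplace noise of scale $\Delta/\alpha$. Otherwise, condition this noise on $|\xi_\Delta|\le\frac\Delta\alpha\log(1+\frac{e^\alpha-1}{2\eta})$. Adding $\xi_\Delta$ makes the statistic $(\alpha,\eta)$-private, by~\cite{DMNS} in the first case and by~\cite[Theorem~1]{GDGK} in the second. In the second case $|\xi_\Delta|\le\Delta\ell/\alpha=\Delta t/\alpha_*$. Hence in both cases
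\begin{equation}\label{eq:noise}
\Pr\big(|\xi_\Delta|>(t+u)\Delta/\alpha_*\big)\le e^{-u},\qquad u\ge0 .
\end{equation}

\paragraph{The estimator}
For $c\in\RR^m$ let $f_i^c(x)=f_i(x)-c\cdot x$, so that $f(p)=\sum_lc_l+\sum_if_i^c(p_i)$. Given $b$, $c$ and admissible tables $g_i$, set
\[
\hat f=\sum_lc_l+\sum_{i\in[k]}g_i(N_i)+\xi_{2\alpha_*b},\qquad
V=bt+\sum_{i\in[k]}\Dev_{f_i^c}(g_i,b).
\]
The best value of $V$ is
\[
\Phi_f(n,t,\alpha_*)=\inf_{b>0,\ c\in\RR^m}\Big\{bt+\sum_{i\in[k]}\Dev_{f_i^c}(b)\Big\}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be any additive property, and let $n\ge1$.
\begin{enumerate}
\item[(a)] The estimator $\hat f$ is $(\alpha,\eta)$-private. For all $p\in\Delta_k^m$ and $u\ge0$,
\[
\Pr\nolimits_p\big(|\hat f-f(p)|>CV(1+u/t)\big)\le e^{-u}.
\]
\item[(b)] If some $(\alpha,\eta)$-private estimator is $(\eps,\delta)$-accurate, then $\Phi_f(n,t,\alpha_*)\le C\eps$. When $\alpha\ge t$, this holds even if that estimator is not private.
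\end{enumerate}
Consequently, with constants depending only on $m$,
\[
\Err_f(n,\delta,\alpha,\eta)\asymp\Phi_f(n,t,\alpha_*).
\]
\end{theorem}

\paragraph{Discussion}
Both sides use the same sample size, confidence and privacy. For $m=1$ the constants are absolute. The optimized $\hat f$ therefore matches or improves the worst case over $p$ of \eqref{eq:HO}, and of any other valid bound, up to a constant. With $\alpha=t$ it also competes with all non-private estimators.

\paragraph{Computational complexity}
Once the tables and $\sum_ig_i(0)$ are stored, evaluating $\hat f$ takes one pass over the data and at most $mn$ table differences. The tables do not depend on the data. Minimizing $V$ over $(b,c,g_1,\dots,g_k)$ is a finite-dimensional convex problem, because the perspective of a log-sum-exp function is convex. We do not claim a running time for solving it when the $f_i$ are arbitrary. For Theorems~\ref{thm:lip} and~\ref{thm:pow}, Appendix~\ref{app:explicit} gives tables as explicit integrals.

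\section{Conclusion and future directions}\label{sec:concl}

One construction is optimal, up to a constant, for all bounded additive properties of a fixed number of distributions, at every level of confidence and privacy. Three questions remain. We have not determined how the constants must grow with $m$. We work on the full simplex, so promise problems such as support size with a minimum probability are not covered. Finally, the tables depend on $\delta$, and we do not determine the price of using one estimator at all confidence levels.

\appendix
\section{Outline for appendices}

Appendix~\ref{app:single} collects facts about counts and proves Theorem~\ref{thm:dual}. Appendix~\ref{app:main} proves Theorem~\ref{thm:main}. Appendix~\ref{app:other} proves Theorems~\ref{thm:lip}--\ref{thm:equiv}.

\section{Proof of Theorem~\ref{thm:dual}: One symbol}\label{app:single}

\subsection{Ancillary results}

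We often use the variational formula
\begin{equation}\label{eq:DV}
\log\EE_Pe^U=\max_Q\{\EE_QU-\KL(Q\|P)\}.
\end{equation}
Let $\theta(x)=\arcsin\sqrt x$. For vectors or arrays with entries in $[0,1]$, apply functions entrywise and put
\[
H(x,y)=\|\sqrt x-\sqrt y\|_2,\qquad\rho(x,y)=\|\theta(x)-\theta(y)\|_2 .
\]
Then $H\le\rho$, $H^2\le|x-y|$, and $\rho(\one-x,\one-y)=\rho(x,y)$, where $\one$ is the all-ones vector.

\begin{lemma}\label{lem:pois}
Let $\pi_\mu$ be the mass function of $\Poi(\mu)$. For $s\le1/2$ and $0\le j\le n$,
\[
e^{-2(j-ns)^2/n}\,\pi_{ns}(j)\le\Pr(\Bin(n,s)=j)\le4\,\pi_{ns}(j).
\]
The total variation distance between $\Bin(n,s)$ and $\Poi(ns)$ is at most $s$.
\end{lemma}

\begin{proof}
The last claim is from~\cite{BH}. Put $\mu=n-ns\ge n/2$ and $u=n-j$. The binomial probability equals $\pi_{ns}(j)\pi_\mu(u)/\pi_n(n)$. Stirling's formula gives $\pi_\mu(u)\le\mu^{-1/2}$ and $\pi_n(n)\ge1/(e\sqrt n)$, which proves the upper bound. Since $\pi_u(u)$ decreases in $u$,
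\[
\frac{\pi_n(n)}{\pi_\mu(u)}\le\frac{\pi_u(u)}{\pi_\mu(u)}=e^{u\log(u/\mu)-u+\mu}\le e^{(u-\mu)^2/\mu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mom}
There is an absolute $c_1>0$ such that $N\sim P_x$ and $Z^2=n\rho(N/n,x)^2$ satisfy
\[
\log\EE e^{|N|}\le2n|x|,\qquad\EE e^{c_1Z^2}\le C,\qquad\EE\big[|N|e^{c_1Z^2}\big]\le Cn|x|.
\]
\end{lemma}

\begin{proof}
By independence of the coordinates, take $m=1$. Both laws satisfy $\EE e^{uN}\le\exp(nx(e^u-1))$ for $u\ge0$, which gives the first claim.

The binomial Chernoff exponent at $y$ is $n$ times the KL divergence between Bernoulli laws with means $y$ and $x$. That divergence is at least their squared Hellinger distance $4\sin^2(\rho(x,y)/2)\ge0.8\rho(x,y)^2$. For $M\sim\Poi(\mu)$, the Chernoff bound gives
\begin{equation}\label{eq:sqrt}
\Pr(|\sqrt M-\sqrt\mu|>z)\le2e^{-z^2}.
\end{equation}
Capping at $n$ only reduces this deviation, and $\rho(x,y)\le3|\sqrt x-\sqrt y|$ when $x\le1/4$. So in both cases $\Pr(Z>z)\le2e^{-z^2/9}$. With $c_1=1/36$ we get $\EE e^{2c_1Z^2}\le C$, and the second claim follows.

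If $nx\ge1$, the third claim follows from Cauchy--Schwarz and $\EE N^2\le2(nx)^2$. If $nx<1$, then $Z^2\le\frac{\pi^2}4(1+N)$, so $\EE[Ne^{c_1Z^2}]\le e\,\EE[e^{2N}-1]\le Cnx$.
\end{proof}

\subsection{Duality}

Let $g$ be admissible and let $\nu$ be a plan. Applying \eqref{eq:DV} conditionally on $x$, and then on $x'$, gives
\begin{align*}
\EE[g(N)-\phi(x)]&\le\Dev_\phi(g,b)+bI+bt\,\EE|x|,\\
\EE[\phi(x')-g(N')]&\le\Dev_\phi(g,b)+bI'+bt\,\EE|x'|.
\end{align*}
Adding these to $\EE[g(N')-g(N)]\le\alpha_*b\,\EE|N-N'|$ proves ``$\ge$''.

For ``$\le$'', let $U_+(g)$ and $U_-(g)$ be the two suprema in the definition of $\Dev_\phi(g,b)$. Adding a constant to $g$ raises one and lowers the other by that constant. Hence $2\Dev_\phi(b)$ is the minimum of $U_++U_-$ over the compact convex set of admissible tables with $g(0)=0$. By \eqref{eq:DV}, $U_++U_-$ is the supremum of
\[
\phi(x')-\phi(x)+\EE_Qg-\EE_{Q'}g-b\,\KL(Q\|P_x)-b\,\KL(Q'\|P_{x'})-bt(|x|+|x'|)
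\]
over quadruples $(x,Q,x',Q')$ with finite divergences. The supremum is unchanged if we allow finite mixtures of quadruples. The averaged expression is affine and continuous in $g$, and affine in the mixture. By the minimax theorem~\cite{Fan}, we may exchange the minimum and the supremum.

Fix a mixture, and let $\bar Q,\bar Q'$ be the averages of $Q,Q'$. By Kantorovich duality, the minimum of $\EE_{\bar Q}g-\EE_{\bar Q'}g$ is $-\alpha_*b\,\EE|N-N'|$ for an optimal coupling $(N,N')$ of $\bar Q$ and $\bar Q'$. The mixture also defines laws of $(x,N)$ and of $(x',N')$. Glue them along this coupling to obtain a plan. Convexity of KL gives $I\le\EE\,\KL(Q\|P_x)$, and likewise for $I'$. So $\gain-b\,\cost$ of this plan is at least the value of the mixture. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The upper bound}

Replacing one sample changes two counts by one each. So $\sum_ig_i(N_i)$ has sensitivity at most $2\alpha_*b$, and $\hat f$ is private.

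Fix $p$ and $l$. Make each symbol with $p_{il}>1/4$ a singleton. Group the other symbols greedily, closing a group as soon as its mass exceeds $1/4$. This gives at most four groups in all, and each greedy group has mass at most $1/2$. The common refinement over $l\in[m]$ has at most $4^m$ cells.

Fix a cell $S$ and a coordinate $l$. If $S$ is a singleton with $p_{il}>1/4$, its count is exactly binomial. Otherwise the total count in $S$ is $\Bin(n,s)$ with $s\le1/2$. Given this total, the counts have the same conditional law as independent Poisson counts. By Lemma~\ref{lem:pois}, the mass function of $(N_i)_{i\in S}$ is therefore at most $4^m$ times that of $\bigotimes_{i\in S}P_{p_i}$. Markov's inequality for the two exponential moments gives
\[
\Pr\Big(\Big|\sum_{i\in S}\big(g_i(N_i)-f_i^c(p_i)\big)\Big|>\sum_{i\in S}\big(\Dev_{f_i^c}(g_i,b)+bt|p_i|\big)+bv\Big)\le2\cdot4^me^{-v}.
\]
Take $v=u+\log(4\cdot16^m)$ and sum over the cells. Then add \eqref{eq:noise} with $u+\log2$ in place of $u$. Since $b\le V/t$ and $t>1$, this proves (a).

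\subsection{Scores and a two-point bound}

For the rest of this appendix, $T$ is an estimator as in (b), and we may assume $\eps>0$. Permuting each sample sequence at random preserves privacy and accuracy. So we may also assume that the law of $T(X)$ depends only on the counts of $X$. Put
\[
u_p(X)=\Pr(|T(X)-f(p)|>\eps\mid X),\qquad\beta=\min\{0.35,\,3m\sqrt\delta\},\qquad\Lambda=\log\Big(1+\frac1{10\beta}\Big).
\]
Then $\beta\ge\delta$, and $c_0t\le\Lambda\le t$ for some $c_0=c_0(m)>0$. Since $\Lambda\ge\log(9/7)$, we also have $2\log1.1\le0.76\Lambda$.

\begin{lemma}\label{lem:score}
There are functions $\psi_p(X)\ge0$ of the counts such that:
\begin{enumerate}
\item[(i)] $\psi_p$ changes by at most $\alpha_*$ when one sample is replaced;
\item[(ii)] $\psi_p+\psi_q\ge\Lambda$ whenever $|f(p)-f(q)|>2\eps$;
\item[(iii)] if $\EE_Pu_p\le\beta$, then $\EE_Q\psi_p\le\KL(Q\|P)+0.38\Lambda$ for every law $Q$.
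\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=\min\{1/(10\beta),(e^\alpha-1)/\eta\}$, so that $\log(1+\lambda)=\min\{\Lambda,\ell\}$. Define
\[
\psi_p=\Lambda\,\frac{\log(1+\lambda u_p)}{\log(1+\lambda)}\in[0,\Lambda].
\]
If $T$ is private, neighboring data sets satisfy $1+\lambda u_p(X)\le e^\alpha(1+\lambda u_p(X'))$. So $\psi_p$ changes by at most $\alpha\max\{1,\Lambda/\ell\}\le\alpha_*$. If $\alpha\ge t$, then (i) holds simply because $\Lambda\le\alpha_*$.

Concavity gives $\psi_p\ge\Lambda u_p$. Under the hypothesis of (ii) we have $u_p+u_q\ge1$, which proves (ii).

Finally, $e^{\psi_p}$ is convex in $u_p\in[0,1]$, so $e^{\psi_p}\le1+u_p/(10\beta)$. Thus $\EE_Pe^{\psi_p}\le1.1$, and \eqref{eq:DV} gives (iii).
\end{proof}

Set $\tau=\min\{1,t/n\}$ and $\gamma=\min\{1,t/(\bar\alpha n)\}\ge\tau$.

\begin{lemma}\label{lem:two}
For all $p,q\in\Delta_k^m$,
\[
|f(p)-f(q)|\le C\eps\big(1+\min\{H(p,q)/\sqrt\tau,\ |p-q|/\gamma\}\big).
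\]
\end{lemma}

\begin{proof}
Suppose that $|f(p)-f(q)|>2\eps$. Couple data sets from $p$ and $q$ so that they differ in $n|p-q|/2$ samples on average. Lemma~\ref{lem:score} gives $0.24\Lambda\le\alpha_*n|p-q|/2$. If $H(p,q)\le1$, we may instead draw the data from the distributions proportional to $(\sqrt{p_{il}q_{il}})_i$. Parts (ii) and (iii) then give
\[
0.24\Lambda\le-2n\sum_l\log\sum_i\sqrt{p_{il}q_{il}}\le2nH(p,q)^2 .
\]
Since $H^2\le|p-q|$, it follows that $|f(p)-f(q)|\le2\eps$ whenever $H^2\le\tau/C$ or $|p-q|\le\gamma/C$. For general $p,q$, subdivide a path into such steps. For the $\ell_1$ bound use the line segment. For the Hellinger bound use the great-circle arcs between the square-root vectors, whose lengths are at most $\pi/2$ times their chords.
\end{proof}

\subsection{Regularity forced by the estimator}

Lemma~\ref{lem:two} concerns the sum $f$. We next transfer it to the summands, which are ambiguous by a common linear term. The doubling step below is the classical stability argument for additive functions~\cite{Hy}.

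\begin{lemma}\label{lem:gauge}
There is $c\in\RR^m$ such that, for all $i$ and all $x,y\in[0,1]^m$,
\[
|f_i^c(x)-f_i^c(y)|\le C\eps\big(1+\min\{\rho(x,y)/\sqrt\tau,\ |x-y|/\gamma\}\big).
\]
\end{lemma}

\begin{proof}
For $k=2$ we have $f_2\equiv0$, and Lemma~\ref{lem:two} gives the claim with $c=0$. Let $k\ge3$. It suffices to treat $x,y$ that differ in one coordinate $l$. Let $e_l$ be the corresponding unit vector, and put $h_0=(\sqrt\tau+\gamma)/16\le1/8$. Call a step from $x$ to $x+he_l$ \emph{short} if
\[
x_l\le1/2\qquad\text{and}\qquad0\le h\le\min\{h_0,\sqrt{\tau x_l}+\gamma\}.
\]
We claim that for every short step, all $i,j$ and all $z\in[1/4,3/8]$,
\begin{equation}\label{eq:swap}
\big|[f_i(x+he_l)-f_i(x)]-[f_j((z+h)e_l)-f_j(ze_l)]\big|\le C\eps .
\end{equation}
For $i\ne j$, give these two symbols the probabilities $(x+he_l,\,ze_l)$ in one array and $(x,\,(z+h)e_l)$ in another. Put the common remainder on a third symbol. If $h\le2\gamma$, the arrays are within $4\gamma$ in $\ell_1$. Otherwise $h\le2\sqrt{\tau x_l}$, and $H^2\le h^2/(4x_l)+h^2/(4z)\le3\tau$. Lemma~\ref{lem:two} gives \eqref{eq:swap}. The step from $ze_l$ to $(z+h)e_l$ is short for every $h\le h_0$, so the case $i=j$ follows by passing through another symbol.

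Let $\Gamma(h)=f_1((\frac14+h)e_l)-f_1(\frac14e_l)-c_lh$, with $c_l$ chosen so that $\Gamma(h_0)=0$. By \eqref{eq:swap},
\[
|\Gamma(h+h')-\Gamma(h)-\Gamma(h')|\le C\eps\qquad\text{whenever }h,h'\ge0,\ h+h'\le h_0 .
\]
Let $M=\sup_{[0,h_0]}|\Gamma|<\infty$. For $h\le h_0/2$, taking $h'=h$ gives $|\Gamma(h)|\le M/2+C\eps$. For $h>h_0/2$, taking $h'=h_0-h$ reduces to that case. Hence $M\le C\eps$. By \eqref{eq:swap}, every short step changes every $f_i^c$ by at most $C\eps$.

Within $[0,1/2]$, a step is short if $h\le\gamma/16$ or if $\sqrt{x_l+h}-\sqrt{x_l}\le\sqrt\tau/32$. Chaining such steps proves the lemma when $x_l,y_l\le1/2$. For $j\ne i$, the sum $f_i^c(x)+f_j^c(\one-x)$ is, up to a constant, the value of $f$ at an array supported on $\{i,j\}$. Lemma~\ref{lem:two} and the previous case therefore cover $x_l,y_l\ge1/2$. In the remaining case, split the interval at $1/2$.
\end{proof}

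Replace $f_i$ by $f_i^c-f_i(0)$. This shifts $f$ by a constant and leaves $\Phi_f$ unchanged. From now on $f_i(0)=0$, and Lemma~\ref{lem:gauge} holds with $c=0$. The next lemma controls all symbols together, with no factor depending on $k$.

\begin{lemma}\label{lem:joint}
\begin{enumerate}
\item[(a)] For all arrays $x,y\in([0,1]^m)^k$,
\[
\sum_i|f_i(x_i)-f_i(y_i)|\le C\eps\big(1+|x|+|y|+|x-y|/\gamma\big).
\]
\item[(b)] There are $w_i\ge0$ with $\sum_iw_i\le1$ such that, for all $i$ and all $x,y\in[0,1]^m$,
\[
(f_i(x)-f_i(y))^2\le C\eps^2\,(w_i+|x|+|y|)\big(1+\rho(x,y)^2/\tau\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an array $z$. Greedy grouping splits $[k]$ into at most $2+4|z|$ blocks, each of which is a singleton or a set $S\subseteq[k-1]$ with $\sum_{i\in S}|z_i|\le1/2$. We claim that for each block $S$ and all arrays $x,y\le z$ supported on $S$,
\begin{equation}\label{eq:block}
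\sum_{i\in S}|f_i(x_i)-f_i(y_i)|\le C\eps\big(1+\min\{\rho(x,y)/\sqrt\tau,\ |x-y|/\gamma\}\big).
\end{equation}
For singletons this is Lemma~\ref{lem:gauge}. Otherwise, exchange $x_i$ and $y_i$ where necessary so that all differences have the same sign. This changes neither distance. Let $s=\sum_ix_i$ and $s'=\sum_iy_i$, both in $[0,1/2]^m$. Then $|s-s'|\le|x-y|$, and the reverse triangle inequality gives
\[
\rho(s,s')\le\sqrt2\,H(s,s')\le\sqrt2\,H(x,y)\le\sqrt2\,\rho(x,y).
\]
Complete $x$ and $y$ to elements of $\Delta_k^m$ by giving symbol $k$ the probabilities $\one-s$ and $\one-s'$. Apply Lemma~\ref{lem:two} to the completed arrays, and Lemma~\ref{lem:gauge} to $f_k$. This proves \eqref{eq:block}. Summing over blocks with $z=\max\{x,y\}$ gives (a).

For (b) and $v\in[0,1]^m$, define
\[
\omega_i(v)=\sup\{|f_i(x)-f_i(y)|:\ x,y\le v,\ \rho(x,y)\le\sqrt\tau\}.
\]
Fix a block $S$ and weights $u_i>0$ with $\sum_{i\in S}u_i^2=1$. For each $i\in S$, take a pair $(x_i,y_i)$ allowed in $\omega_i(z_i)$. Cut the segment from $\theta(x_i)$ to $\theta(y_i)$ into $\lceil1/u_i\rceil\le2/u_i$ equal pieces. Along one piece, $f_i$ changes by at least $u_i|f_i(x_i)-f_i(y_i)|/2$. The endpoints of these pieces form two arrays at $\rho$-distance at most $\sqrt\tau$. So \eqref{eq:block} gives $\sum_{i\in S}u_i\omega_i(z_i)\le C\eps$. Optimizing over the weights and summing over blocks, we obtain, for a constant $C'$ and every array $z$,
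\[
\sum_i\omega_i(z_i)^2\le C'\eps^2(1+|z|).
\]
Put $w_i=\sup_v\{\omega_i(v)^2/(C'\eps^2)-|v|\}$. Then $w_i\ge0$ and $\sum_iw_i\le1$. Chaining along a segment in $\theta$-coordinates gives
$|f_i(x)-f_i(y)|\le\omega_i(\max\{x,y\})(1+\rho(x,y)/\sqrt\tau)$, and (b) follows.
\end{proof}

We can now dispose of the case $t>n/m$. There $\gamma\ge1/m$, so Lemma~\ref{lem:joint}(a) gives $\sum_i|f_i(x_i)|\le C\eps(1+|x|)$ for all arrays $x$. With this $C$, take $bt=C\eps$ and $g_i\equiv0$. Then
\[
\sum_i\Dev_{f_i}(b)\le\sum_i\sup_v\{|f_i(v)|-C\eps|v|\}\le C\eps,
\]
which proves Theorem~\ref{thm:main}(b). From now on $t\le n/m$. Thus $\tau=t/n$ and $1/\gamma\le1+\alpha_*n/t$.

\subsection{Plans of small cost have small gain}

Given counts $N=(N_i)_{i<k}$, build a data set $X(N)$ as follows. For each $l$, list $N_{il}$ copies of $i$ for $i=1,\dots,k-1$, continue with copies of $k$, and keep the first $n$ entries. Changing one count by one alters $X(N)$, up to order, in at most one sample.

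\begin{lemma}\label{lem:pad}
Let $p\in\Delta_k^m$, and suppose that $s=\sum_{i<k}p_i$ satisfies $|s|\le1/(100m)$. If $N\sim\bigotimes_{i<k}P_{p_i}$, then $\EE u_p(X(N))\le\beta$.
\end{lemma}

\begin{proof}
Capping the counts at $n$ does not affect $X(N)$, so take them to be Poisson. Then $M_l=\sum_{i<k}N_{il}\sim\Poi(ns_l)$. Given totals $M_l\le n$, the counts of $X(N)$ have the same law as those of true data from $p$ with the same totals. Lemma~\ref{lem:pois} first gives $\EE u_p\le\delta+|s|\le0.35$.

Next let $r=\frac12\sqrt{nt/m}\le n/(2m)$. If $|M_l-ns_l|\le r$ for all $l$, then all $M_l\le n$, and by Lemma~\ref{lem:pois} the likelihood ratio to true data is at most $e^{t/2}$. Bernstein's inequality bounds the probability of the complementary event by
\[
\sum_l2\exp\Big(-\frac{r^2}{2(ns_l+r/3)}\Big)\le2me^{-t/2}.
\]
Hence $\EE u_p\le(1+2m)\sqrt\delta\le3m\sqrt\delta$.
\end{proof}

\begin{lemma}\label{lem:key}
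There are $\kappa\in(0,1)$ and $C_1$, depending only on $m$, such that any plans $\nu_1,\dots,\nu_k$ with $\sum_i\cost(\nu_i)\le\kappa t$ satisfy $\sum_i\gain_{f_i}(\nu_i)\le C_1\eps$.
\end{lemma}

\begin{proof}
Draw $(x_i,N_i,N_i',x_i')\sim\nu_i$ independently over $i$, and let $I_i,I_i'$ be the divergence terms of $\nu_i$. Put
\[
y_i=N_i/n,\qquad y_i'=N_i'/n,\qquad W=\sum_{i<k}\big(f_i(x_i')-f_i(x_i)\big).
\]
Given $x$, the $N_i$ are independent, and their joint law has expected divergence $\sum_iI_i$ from $\bigotimes_iP_{x_i}$. Every estimate for unprimed variables below also holds for primed ones.

\emph{Step 1: $W$ concentrates.}
By \eqref{eq:DV} and Lemma~\ref{lem:mom}, $\EE|N_i|\le I_i+2n\EE|x_i|$. Hence $\EE|y|\le3$. Let
\[
v_i=\frac{w_i+|x_i|+|y_i|}{1+2m}\in[0,1],\qquad Z_i^2=n\rho(y_i,x_i)^2 .
\]
Convexity gives $e^{c_1v_iZ_i^2}\le1+v_ie^{c_1Z_i^2}$. So \eqref{eq:DV} and Lemma~\ref{lem:mom} yield
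\[
c_1\EE[v_iZ_i^2]\le I_i+C(w_i+\EE|x_i|).
\]
Put $\zeta_i=f_i(y_i)-f_i(x_i)$. By Lemma~\ref{lem:joint}(b),
\[
\sum_i\EE\zeta_i^2\le C\eps^2\sum_i\EE\big[v_i(1+Z_i^2/t)\big]\le C\eps^2 .
\]
By Lemma~\ref{lem:joint}(a),
\[
\EE\sum_i|f_i(y_i')-f_i(y_i)|\le C\eps\big(1+\EE|y|+\EE|y'|+\alpha_*\EE|N-N'|/t\big)\le C\eps .
\]
Now $f_i(x_i')-f_i(x_i)=\zeta_i-\zeta_i'+f_i(y_i')-f_i(y_i)$, and the variables $\zeta_i-\zeta_i'$ are independent. Therefore
\begin{equation}\label{eq:conc}
\EE|W-\EE W|\le C\eps\qquad\text{and}\qquad\gain_{f_k}(\nu_k)\le C\eps .
\end{equation}

\emph{Step 2: the two property values are often close.}
Let $s=\sum_{i<k}x_i$, and let $G$ be the event $|s|\le1/(100m)$. On $G$, put $p=(x_1,\dots,x_{k-1},\one-s)$. Define $s',G',p'$ in the same way. Markov's inequality gives $\Pr(G\cap G')\ge1-100m\kappa$. By Lemmas~\ref{lem:score} and~\ref{lem:pad},
\begin{align*}
&\Lambda\Pr\big(G\cap G',\ |f(p)-f(p')|>2\eps\big)\\
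&\qquad\le\EE[\psi_p(X(N));G]+\EE[\psi_{p'}(X(N'));G']+\alpha_*\EE|N-N'|\le0.76\Lambda+\kappa t .
\end{align*}
Choose $\kappa$ so that $\kappa(100m+1/c_0)\le0.14$. Then the event
$A=G\cap G'\cap\{|f(p)-f(p')|\le2\eps\}$ has probability at least $0.1$.

\emph{Step 3: symbol $k$ contributes little.}
Let $Y=\min\{\sum_{i<k}y_i,\one\}$, and define $Y'$ likewise. For $x$ in $G$, the law of $nY$ under $\bigotimes_{i<k}P_{x_i}$ is $P_s$. So \eqref{eq:DV} and Lemma~\ref{lem:mom} give $\EE[n\rho(Y,s)^2;G]\le Ct$. Also $|Y-Y'|/\gamma\le m+\alpha_*|N-N'|/t$. Apply Lemma~\ref{lem:gauge} along the points $\one-s$, $\one-Y$, $\one-Y'$, $\one-s'$ to get
\[
\EE\big[|f_k(\one-s')-f_k(\one-s)|;\,G\cap G'\big]\le C\eps .
\]

On $G\cap G'$ we have $f(p')-f(p)=W+f_k(\one-s')-f_k(\one-s)$. Hence $\EE[|W|;A]\le C\eps$, and
\[
\Pr(A)\,|\EE W|\le\EE[|W|;A]+\EE|W-\EE W|\le C\eps .
\]
Together with the bound on $\gain_{f_k}(\nu_k)$ in \eqref{eq:conc}, this proves the lemma.
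\end{proof}

\subsection{Completing the proof}

Gain is linear in the plan. Cost is convex in the plan, by joint convexity of KL. The plan concentrated at $(0,0,0,0)$ has zero gain and zero cost. Given any plans of finite cost, mix each with this zero plan, in a common proportion, so that the total cost is at most $\kappa t$. Lemma~\ref{lem:key} then shows that the original plans satisfy
\[
\sum_i\gain_{f_i}(\nu_i)\le C_1\eps\Big(1+\frac1{\kappa t}\sum_i\cost(\nu_i)\Big).
\]
Take $b=C_1\eps/(\kappa t)$. Theorem~\ref{thm:dual} gives $2\sum_i\Dev_{f_i}(b)\le C_1\eps$. Hence $\Phi_f\le C\eps$, which is (b). The last assertion of Theorem~\ref{thm:main} follows from (b) and from (a) with $u=t$. \qed

\section{Proofs of other theorems}\label{app:other}

\subsection{Proof of Theorem~\ref{thm:equiv}}

The quantity $\Phi_f$ depends on $(\alpha,\eta)$ only through $\alpha_*$, which gives the first claim. Now let $\delta=1/3$. An estimator with worst-case mean squared error $R$ is $(\sqrt{3R},1/3)$-accurate, so $R\ge\Err_f^2/3$. Conversely, integrating the tail bound in Theorem~\ref{thm:main}(a) gives $\EE(\hat f-f(p))^2\le CV^2$. \qed

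\subsection{Explicit tables}\label{app:explicit}

We combine two classical tools: the Poisson mixture representation of the noncentral chi-square law, and deconvolution kernels~\cite{SC}. Estimating a nonsmooth functional in Gaussian noise through a trigonometric approximation goes back to~\cite{LNS}.

Let $G_j$ be a Gamma variable of shape $j+1/2$ and scale one. If $M\sim\Poi(nx/2)$, then $2G_M$ is noncentral chi-square with one degree of freedom and noncentrality $nx$. That is,
\begin{equation}\label{eq:gauss}
\sqrt{2G_M/n}\ \text{ has the law of }\ |\sqrt x+Z/\sqrt n|,\qquad Z\sim\mathcal N(0,1).
\end{equation}
Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. For $d\ge0$, let $K_d$ have Fourier transform $\chi(\omega)e^{d\omega^2/2}$. Then $K_d$ is even, has integral one, and its convolution with $\mathcal N(0,d)$ is $K_0$. Six integrations by parts give
\begin{equation}\label{eq:kernel}
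|K_d(z)|+|K_d'(z)|+|K_d''(z)|\le Ce^d(1+|z|)^{-6}.
\end{equation}
Let $F_i:\RR^m\to\RR$ be continuous, even in each coordinate and of at most quadratic growth, with $F_i(\sqrt x)=f_i(x)$ on $[0,1]^m$. For a bandwidth $h>0$, put $d=1/(nh^2)$ and
\[
\Psi_i(v)=\int F_i(v-hz)\prod_lK_d(z_l)\,dz,\qquad
g_i(j)=\EE\,\Psi_i\Big(\sqrt{2G_{j_1}/n},\dots,\sqrt{2G_{j_m}/n}\Big),
\]
with independent Gamma variables in the $m$ coordinates. Define $\bar F_i$ like $\Psi_i$, with $K_0$ in place of $K_d$. Keep each sample independently with probability $1/2$, and let $\tilde N_i$ be the retained counts.

\begin{lemma}\label{lem:explicit}
Suppose that $|\partial_l\Psi_i(v)|\le\min\{S|v_l|,\ A+L|v_l|\}$ for all $i,l,v$. Then $\sum_ig_i(\tilde N_i)+\xi_{2S/n}$ is $(\alpha,\eta)$-private. With probability at least $1-\delta$, its error is at most
\[
\sum_i|\bar F_i(\sqrt{p_i})-F_i(\sqrt{p_i})|+C\Big(\sqrt{\frac{t(kA^2+L^2)}n}+\frac{Lt}n+\frac{St}{\alpha_*n}\Big).
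\]
\end{lemma}

\begin{proof}
Couple $G_{j+1}$ as $G_j$ plus an independent standard exponential. We have
\[
\EE\sqrt{G_{j+1}}-\EE\sqrt{G_j}=\frac{\EE\sqrt{G_j}}{2j+1}\le\frac1{2\sqrt{j+1/2}}\le\sqrt{j+1}-\sqrt j .
\]
Integrating the two derivative bounds therefore gives $|g_i(j)-g_i(j')|\le S|j-j'|/n$ and
\[
|g_i(j)-g_i(j')|\le\sum_l\Big(A\sqrt{2/n}\,\big|\sqrt{j_l}-\sqrt{j_l'}\big|+L|j_l-j_l'|/n\Big).
\]
The first bound proves privacy for each choice of retained positions, and hence for their mixture.

By Lemma~\ref{lem:pois} with $s=1/2$, we may take the $\tilde N_{il}$ to be independent $\Poi(np_{il}/2)$ variables, at the price of a factor $4^m$ in probabilities. Then \eqref{eq:gauss} gives $\EE g_i(\tilde N_i)=\bar F_i(\sqrt{p_i})$.

For independent $M,M'\sim\Poi(\mu)$, we have $\EE\cosh(u(M-M'))=e^{2\mu(\cosh u-1)}$. By \eqref{eq:sqrt}, also $\EE\cosh(u(\sqrt M-\sqrt{M'}))\le e^{Cu^2}$. Let $\tilde N_i'$ be an independent copy of $\tilde N_i$. Jensen's inequality, followed by convexity of $\cosh$ over the $2m$ terms above, gives
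\[
\EE e^{u(g_i(\tilde N_i)-\EE g_i(\tilde N_i))}\le\EE\cosh\big(u(g_i(\tilde N_i)-g_i(\tilde N_i'))\big)\le e^{Cu^2(A^2+L^2|p_i|)/n}
\]
whenever $|u|L\le n$. Multiply over $i$, apply the Chernoff bound, and add \eqref{eq:noise}.
\end{proof}

\subsection{Upper bounds in Theorems~\ref{thm:lip} and~\ref{thm:pow}}

From here on, let
\[
r=\frac kt\min\{1,\bar\alpha/\eps\}\ \text{ for Theorem~\ref{thm:lip}},\qquad r=\frac{\bar\alpha k}t\ \text{ for Theorem~\ref{thm:pow}}.
\]
In both cases we require $n\ge3m/(h^2\log(1+r))$, with $h$ chosen below. This ensures that
\begin{equation}\label{eq:d}
de^{2md}\le e^{3md}-1\le r .
\end{equation}

\paragraph{Lipschitz properties}
Take $F_i(v)=f_i(\min\{v^2,\one\})$. Then $|\partial_lF_i(v)|\le2|v_l|$ almost everywhere. By \eqref{eq:kernel},
\[
|\bar F_i(v)-F_i(v)|\le C(h|v|+h^2),\qquad|\partial_l\Psi_i(v)|+h|\partial_l^2\Psi_i(v)|\le Ce^{md}(|v_l|+h).
\]
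Since $\partial_l\Psi_i$ vanishes at $v_l=0$, Lemma~\ref{lem:explicit} applies with $A=0$ and $S=L=Ce^{md}$. Choose $h=c_2\eps/\sqrt k$ with $c_2\le1$. The bias is at most $C(h\sqrt k+kh^2)\le Cc_2\eps$. Substituting $1/n=dh^2$ and using \eqref{eq:d}, we bound the other terms by
\[
Ce^{md}\Big(\sqrt{\frac tn}+\frac t{\bar\alpha n}\Big)\le Cc_2\eps\Big(\sqrt{\frac{de^{2md}}r}+\frac{de^{md}}r\Big)\le Cc_2\eps .
\]
A small constant $c_2$ makes the error at most $\eps$.

\paragraph{Power sums}
Take $F(v)=|v|^{2a}$. If $a\le1/2$, then $F$ is H\"older of order $2a$. If $a>1/2$, then $F'$ is H\"older of order $2a-1$. In both cases
$|F(v+z)+F(v-z)-2F(v)|\le C|z|^{2a}$.
The kernels $K_0$ and $K_d''$ are even, with integrals one and zero. Hence
\[
|\bar F-F|\le Ch^{2a},\qquad|\Psi''|\le Ce^dh^{2a-2}=:S .
\]
For $a\le1/2$, the identity $\int K_d'=0$ gives $|\Psi'|\le Ce^dh^{2a-1}$. For $a>1/2$,
\[
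|\Psi'(v)|\le2|v|^{2a-1}+Ce^dh^{2a-1}\le2k^{1/2-a}+2k^{1-a}|v|+Ce^dh^{2a-1}.
\]
When $n\ge t$, Lemma~\ref{lem:explicit} and \eqref{eq:d} bound the error by
\[
Ckh^{2a}\Big(1+\sqrt{\frac{de^{2d}}r}+\frac{de^d}r\Big)+Ck^{1-a}\sqrt{\frac tn}\le Ckh^{2a}+Ck^{1-a}\sqrt{\frac tn}.
\]
Choose $h^{2a}=c_2\eps/k$ with $c_2$ small, and require also $n\ge C'tk^{2-2a}/\eps^2$ with $C'$ large. \qed

\subsection{Lower bounds in Theorems~\ref{thm:lip} and~\ref{thm:pow}}

For Theorem~\ref{thm:lip} it suffices to treat $m=1$ and $f_i(x)=|x-1/k|$. Indeed, the other distributions can be fixed to be uniform and their samples simulated. Suppose that a private $(\eps,\delta)$-accurate estimator uses $n$ samples. Below, $B\ge1$ is a large constant, and $\eps_0$ is then chosen so that $B\eps$ is small, in particular at most $1/16$.

\paragraph{Two-point bounds}
By Lemma~\ref{lem:two}, any pair with $|f(p)-f(q)|\ge B\eps/2$ forces
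\[
n\gtrsim\frac t{H(p,q)^2}+\frac t{\bar\alpha|p-q|}.
\]
For the distance to uniformity, let $p$ be uniform. Obtain $q$ by multiplying $\lfloor k/2\rfloor$ probabilities by $1+B\eps$ and equally many by $1-B\eps$. Then $f(q)\ge2B\eps/3$, while $H(p,q)$ and $|p-q|$ are at most $B\eps$. Thus $n\gtrsim k/(\eps^2r)$.

For power sums, consider the distributions $(1-w,\frac w{k-1},\dots,\frac w{k-1})$. Their power sum is $(1-w)^a+(k-1)^{1-a}w^a$, and its derivative on $[1/4,1/3]$ is $\gtrsim k^{1-a}$. Comparing $w=1/4$ with $w=1/4+CB\eps k^{a-1}$ gives $n\gtrsim tk^{2-2a}/\eps^2$. Comparing $w=0$ with $w=(k-1)^{1-1/a}(B\eps)^{1/a}$ gives $n\gtrsim(k/\eps)^{1/a}/r$.

These bounds prove both theorems when $R:=\log(1+r)<4$, because then $R\asymp r$. Assume now that $R\ge4$, so that $k\ge r>50$. Put $\sigma=B\eps/k$ and
\[
(v_0,h,F_0(\zeta))=\begin{cases}\big(k^{-1/2},\ B\eps/(2\sqrt k),\ |\zeta|\big)&\text{for the distance to uniformity},\\[2pt]
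\big(0,\ \sigma^{1/(2a)},\ |\zeta|^{2a}\big)&\text{for power sums}.\end{cases}
\]
It remains to prove that $n>1/(h^2R)$. Suppose instead that $nh^2\le1/R$. We will produce a bounded holomorphic function that approximates $F_0$ too well.

\paragraph{A good table}
By Theorem~\ref{thm:main}(b), there are $b$, $c$, a symbol $i$ and an admissible table $g$ with $bt\le C\eps$ and $\Dev_{f_i^c}(g,b)\le C\eps/k$. Set $g(j)=g(n)$ for $j>n$. Extend $\pi_w(j)=e^{-w}w^j/j!$ to complex $w$, and define the entire function $q(z)=\sum_jg(j)\pi_{nz^2}(j)$. For real $|v|\le1/2$, the value $q(v)$ is the mean of $g$ under $P_{v^2}$. Let $s(v)$ be the standard deviation. The two exponential-moment bounds imply
\begin{equation}\label{eq:table}
|q(v)+cv^2-f_i(v^2)|\le C\eps(1/k+v^2),\qquad s(v)\le C\eps(1/k+v^2+1/t).
\end{equation}
The first follows from Jensen's inequality, and the second from integrating the exponential tails.

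\paragraph{Growth in the complex plane}
Let $|z|\le1/2$, $y=\operatorname{Im}z$ and $w=nz^2$. Then $|\pi_w(j)|=e^{2ny^2}\pi_{|w|}(j)$ and $\big|w-|w|\big|^2=4ny^2|w|$. For $z\ne0$,
\[
q'(z)=2nz\sum_j\pi_w(j)\big(g(j+1)-g(j)\big)=\frac2z\sum_j\pi_w(j)(j-w)\big(g(j)-q(|z|)\big).
\]
Use admissibility in the first form and Cauchy--Schwarz in the second to get
\begin{equation}\label{eq:growth}
|q'(z)|\le2e^{4ny^2}\min\{n|z|\alpha_*b,\ \sqrt n\,s(|z|)\}.
\end{equation}
Now put $z=v_0+h\zeta$ with $|\zeta|\le R$. Since $h\le1/(4\sqrt k)$ and $R\le\sqrt k$, we have $|z|\le1/2$. Also $|z|^2\le2(1+|\zeta|^2)/k$ and $ny^2\le R$. Let $q_1(\zeta)=(q(z)-q(v_0))/\sigma$. By \eqref{eq:table} and \eqref{eq:growth},
\[
|q_1'(\zeta)|\le Ce^{4R}\min\Big\{\frac{\alpha_*k}t\Big(1+\frac{v_0}h\Big),\ R^2+\frac kt\Big\}\le Ce^{4R}(R^2+r).
\]
Hence $|q_1|\le Ce^{6R}$ on the disc $|\zeta|\le R$.

Let $Q(\zeta)=(q(z)+cz^2)/\sigma$. For real $\zeta$, the ratio $f_i(z^2)/\sigma$ equals $|\zeta+B\eps\zeta^2/4|$ or $|\zeta|^{2a}$, respectively. So \eqref{eq:table} gives
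\begin{equation}\label{eq:approx}
|Q(\zeta)-F_0(\zeta)|\le C(B^{-1}+B\eps)(1+\zeta^2),\qquad\zeta\in[-R,R].
\end{equation}
The difference $Q-q_1$ is a quadratic polynomial, and it is bounded by $Ce^{6R}$ on $[-1,1]$. Therefore $|Q|\le Ce^{7R}$ on the disc. None of these constants depends on $B$.

\paragraph{The contradiction}
Consider $Q(\zeta)/(\zeta+\mathrm i)^2$ on the upper half-disc of radius $R$. It is bounded by $C$ on the diameter, by \eqref{eq:approx}, and by $Ce^{7R}$ on the arc. The harmonic measure of the arc at $\zeta$ is $\frac2\pi\arg\frac{R+\zeta}{R-\zeta}$, which is at most $C/R$ for $|\zeta|\le2$. Apply the maximum principle to the logarithm of the modulus, and argue in the same way on the lower half-disc. We obtain $|Q|\le C_0$ on $|\zeta|\le2$, with $C_0$ independent of $B$.

By Montel's theorem, the holomorphic functions bounded by $C_0$ on $|\zeta|<2$ form a compact family under locally uniform convergence. None of them equals $F_0$ on $[-1,1]$, because $F_0$ is not analytic at zero. Their uniform distance from $F_0$ on $[-1,1]$ is therefore bounded below by a positive constant. This contradicts \eqref{eq:approx} when $B$ is large and $B\eps$ is small. Hence $n>1/(h^2R)$, which completes both proofs. \qed

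\begin{thebibliography}{99}
\bibitem{AKSZ} J. Acharya, G. Kamath, Z. Sun, H. Zhang. INSPECTRE: Privately estimating the unseen. \emph{J. Privacy and Confidentiality} 10(2), 2020. arXiv:1803.00008.
\bibitem{ASZ} J. Acharya, Z. Sun, H. Zhang. Differentially private testing of identity and closeness of discrete distributions. \emph{NeurIPS}, 2018. arXiv:1707.05128.
\bibitem{BH} A. D. Barbour, P. Hall. On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 1984.
\bibitem{CKMSU} C. Canonne, G. Kamath, A. McMillan, A. Smith, J. Ullman. The structure of optimal private tests for simple hypotheses. \emph{STOC}, 2019. arXiv:1811.11148.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{Fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.
\bibitem{FS} K. Fukuchi, J. Sakuma. Minimax optimal additive functional estimation with discrete distribution. arXiv:1812.00001.
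\bibitem{GDGK} Q. Geng, W. Ding, R. Guo, S. Kumar. Privacy and utility tradeoff in approximate differential privacy. arXiv:1810.00877.
\bibitem{HL} Y. Hao, P. Li. Bessel smoothing and multi-distribution property estimation. \emph{COLT}, 2020.
\bibitem{HO} Y. Hao, A. Orlitsky. Unified sample-optimal property estimation in near-linear time. \emph{NeurIPS}, 2019.
\bibitem{Hy} D. H. Hyers. On the stability of the linear functional equation. \emph{Proc. Natl. Acad. Sci. USA} 27, 1941.
\bibitem{JGBFR} B. Jacobsen, T. Gonzalez, G. Brown, K. Fawaz, A. Ramdas. Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
\bibitem{JHW} J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem{JVHW} J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61, 2015.
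\bibitem{JN} A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2009.
\bibitem{LNS} O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
\bibitem{MSU} A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819.
\bibitem{PW} Y. Polyanskiy, Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{SC} L. Stefanski, R. Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.
\bibitem{Su} A. T. Suresh. Differentially private anonymized histograms. \emph{NeurIPS}, 2019.
\bibitem{VV} G. Valiant, P. Valiant. The power of linear estimators. \emph{FOCS}, 2011.
\bibitem{WY} Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
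\end{thebibliography}

\end{document}
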